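\documentclass[preprint,12pt,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\hW}{\widehat{W}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\tr}{\widetilde{r}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Stability of Low-Rank Implicit Regularization in Perturbed Deep Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem of Wang and Chou for deep matrix factorization. The theorem says that gradient descent on a perturbed target has, during an explicit interval, nearly the effective rank of the best rank-$L$ approximation of the noiseless target. The existing proof imports the full noiseless theory of Chou, Gieshoff, Maly, and Rauhut. We first replace the core of that theory by a scalar potential that gains at least one unit per iteration, because $e^{-t}+t\ge1$. We then read off the theorem at every depth, with smaller constants and on a longer interval. The only result we quote is Weyl's inequality. Finally, we show by an example that the printed statement needs a step-size condition for very negative eigenvalues of the perturbed target. We supply this condition, which is automatic whenever the perturbation has at most three quarters of the norm of the target.
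\end{abstract}

\end{frontmatter}

\section{Introduction}

When a matrix is written as a product of $N$ factors and fitted by gradient descent from a small initialization, its large eigenvalues are learned before its small ones \cite{saxe,gidel,arora,gissin}. The iterates therefore pass through stages of approximately low rank. Chou, Gieshoff, Maly, and Rauhut \cite{cgmr} located these stages explicitly for positive semidefinite targets. Wang and Chou \cite[Theorem~5.1]{wc} extended the result to a target observed with additive noise, at the cost of an error linear in the size of the noise.

The proof in \cite{wc} combines Weyl's inequality with \cite[Theorem~3.5]{cgmr}, and nearly all of the work lies in the latter. It rests on a convergence analysis of a scalar recursion in several regimes, on the solution of the associated gradient flow, and on a comparison of the discrete and continuous trajectories. This suggests the following question:
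\begin{center}
\textit{Can the stability theorem be obtained directly from a single step of gradient descent?}
\end{center}

\subsection{Main Contributions}

We answer this question affirmatively.

\textit{A potential for the scalar dynamics.} Each eigenvalue of a factor follows a recursion $x\mapsto x+\eta f(x)$ started at $\alpha$. We show in three lines that
\[
\Phi(x)=\frac1\eta\int_\alpha^x\frac{ds}{f(s)}+(N-1)\ln\frac{x}{\alpha}
\]
increases by at least $1$ in every step. A Riemann sum for the same integral gives the opposite estimate. The proof never evaluates the integral and uses no continuous trajectory.

\textit{Stability of low-rank implicit regularization.} Theorem~\ref{thm:main} contains both conclusions of \cite[Theorem~5.1]{wc} for all $N\ge2$, and it covers the noiseless case as well. Each constant is smaller, and a term of order $\alpha^{1-N}$ in the starting time becomes logarithmic in $1/\alpha$.

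\textit{A necessary correction.} The step size in \cite[Theorem~5.1]{wc} is not restricted by the negative eigenvalues of the perturbed target. Gradient descent can then diverge, and the statement as printed is false (Section~\ref{sec:example}). We add one hypothesis, \eqref{eq:neg}, to exclude this. It is vacuous for positive semidefinite perturbed targets, which are the ones to which \cite[Theorem~3.5]{cgmr} applies.

\subsection{Related Work}

\textit{Implicit regularization in matrix factorization.} The reduction to scalar dynamics goes back to \cite{saxe}; in the present setting it is \cite[Lemma~2.1]{cgmr}. The integral $\int ds/f$ is the travel time of gradient flow, used for this purpose in \cite{saxe,gissin,cgmr}. Discrete analyses at depth two appear in \cite{gidel,gissin}. From \cite{cgmr} we also keep the monotonicity of the iterates, the observation that they lag behind the flow while $f$ increases, and the geometric contraction past the maximum of $f$. We prove each of these below.

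\textit{Discrete and continuous dynamics.} Related multiplicative recursions are compared with their continuous limits in \cite[Appendix~B]{li}, and a logarithmic correction to the travel time is what backward error analysis of Euler's method suggests \cite[Chapter~IX]{hlw}. Our contribution is the exact one-step inequality for $\Phi$ and its use in place of the trajectory comparison in \cite{cgmr}.

\textit{Matrix perturbation.} The passage from the perturbed to the noiseless spectrum by Weyl's inequality is the argument of \cite{wc}, condensed here to one identity.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation and recalls the statement to be proved. Section~\ref{sec:scalar} treats the scalar recursion, and Section~\ref{sec:spectral} connects it to the matrix iterates. Section~\ref{sec:stability} proves the theorem. Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion} concludes.

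\section{Preliminaries}\label{sec:prelim}

\subsection{Deep Matrix Factorization}

Let $\hW\in\mathbb R^{n\times n}$ be nonzero and symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. Let $E$ be symmetric, and let $\tW=\hW+E$ have eigenvalues $\tl_1\ge\dots\ge\tl_n$. Write $\mu_i=\max\{\tl_i,0\}$ for the eigenvalues of its positive part $\tW^+$, and put $\mu_{n+1}=0$. Weyl's inequality \cite{hj} states that $|\tl_i-\lambda_i|\le\|E\|$, where $\|\cdot\|$ is the spectral norm. Since $\lambda_i\ge0$, it gives
\begin{equation}\label{eq:weyl}
|\mu_i-\lambda_i|\le\|E\|,\qquad i\in[n].
\end{equation}

Fix $N\ge2$ and $\alpha,\eta>0$. Gradient descent on $\mathcal L=\frac12\|W_N\cdots W_1-\tW\|_F^2$ is the iteration
\begin{equation}\label{eq:gd}
W_j(k+1)=W_j(k)-\eta\nabla_{W_j}\mathcal L(W_1(k),\dots,W_N(k)),\qquad W_j(0)=\alpha I,
\end{equation}
and we set $W(k)=W_N(k)\cdots W_1(k)$. The factor $\frac12$ is the normalization of \cite{cgmr} and of the dynamics in \cite[Lemma~4.1]{wc}.

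The effective rank is $r(W)=\|W\|_*/\|W\|$, where $\|\cdot\|_*$ is the nuclear norm. For the best rank-$L$ approximations of $\hW$ and $\tW^+$ it equals
\[
r(\hW_L)=\sum_{i\le L}\frac{\lambda_i}{\lambda_1},\qquad
\tr:=r(\tW_L^+)=\sum_{i\le L}\frac{\mu_i}{\mu_1}.
\]

\subsection{Prior Results on Stability}

Let $c_N=\frac{N-1}{2N-1}<\frac12$, and define
\[
f_\lambda(x)=x^{N-1}(\lambda-x^N),\qquad
\tau_\lambda(b)=\frac1\eta\int_\alpha^b\frac{ds}{f_\lambda(s)}\quad(\alpha\le b<\lambda^{1/N}).
\]
If $\alpha^N<c_N\lambda$, put $\rho=\lambda^{1/N}$, $\zeta=(c_N\lambda)^{1/N}$, $z=(\zeta/\alpha)^{N-1}$, and
\begin{equation}\label{eq:TId}
T_N^{\mathrm{Id}}(\lambda,\delta)=\tau_\lambda(\zeta)+\lceil z\rceil+\frac{\ln((\rho-\zeta)/\delta)}{|\ln(1-\eta N\zeta^{2N-2})|}.
\end{equation}
The endpoints of the perturbed low-rank interval are
\begin{equation}\label{eq:ends}
\begin{split}
\widetilde T_0&=\max\Big\{T_N^{\mathrm{Id}}\big(\mu_1,\tfrac{\mu_1}2\big),\ \max_{\ell\le L}T_N^{\mathrm{Id}}\big(\mu_\ell,\tfrac{\varepsilon}{4N}\mu_\ell^{1/N}\big)\Big\},\\
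\widetilde T_1&=\tau_{\mu_{L+1}}\big((\varepsilon'\mu_{L+1})^{1/N}\big).
\end{split}
\end{equation}
For $N=2$ we have $\tau_\lambda(b)=\frac1{2\eta\lambda}\big[\ln(\frac\lambda{\alpha^2}-1)-\ln(\frac\lambda{b^2}-1)\big]$, so these are exactly the formulas \cite[(9)--(11)]{wc}. For $N\ge3$, Wang and Chou refer to \cite{cgmr}. The expressions above restate those definitions in our notation; we have checked them against printed formulas only for $N=2$.

If $\varepsilon'\mu_{L+1}\le\alpha^N$, the upper endpoint in \cite{wc} is nonpositive or undefined. In that case we set $\widetilde T_1=\infty$, which only strengthens the claim.

Theorem~5.1 of \cite{wc} takes $L\in[n]$, $\varepsilon\in(0,1)$, and $\varepsilon'\in(0,c_N)$, and assumes
\begin{equation}\label{eq:wc-hyp}
\alpha^N<\varepsilon'\mu_L,\qquad (3N-2)\,\eta\max\{\alpha^{N-2},\mu_1^{2-2/N}\}<1.
\end{equation}
With $L'=\max\{\ell\in[n]:\varepsilon'\mu_\ell>\alpha^N\}$, it asserts for $\widetilde T_0\le k\le\widetilde T_1$ that
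\begin{equation}\label{eq:wc}
|r(\hW_L)-r(W(k))|\le\frac{2L\|E\|}{\lambda_1}+\varepsilon\tr+\frac{2(L'-L)}{c_N}\frac{\varepsilon'\mu_{L+1}}{\mu_1}+\frac{2(n-L')\alpha^N}{\varepsilon'\mu_1}.
\end{equation}
It also asserts the simpler bound $2L\|E\|/\lambda_1+3\varepsilon\tr$ when, in addition,
\begin{equation}\label{eq:choice}
\varepsilon'=c_N\min\Big\{\frac{\mu_1}{\mu_{L+1}}\frac{\varepsilon\tr}{2(n-L)},1\Big\},\qquad
\alpha^N=\varepsilon'\min\Big\{\frac{\mu_1\varepsilon\tr}{2(n-L)},\mu_{L+1}\Big\}.
\end{equation}
No result of \cite{wc} or \cite{cgmr} is used in the proofs below.

\section{Low-Rank Intervals}\label{sec:scalar}

Both endpoints come from the scalar recursion
\begin{equation}\label{eq:scalar}
d_\lambda(k+1)=d_\lambda(k)+\eta f_\lambda(d_\lambda(k)),\qquad d_\lambda(0)=\alpha.
\end{equation}
Throughout this section $\lambda=\rho^N$ with $\rho\ge0$, and $\eta N\max\{\alpha,\rho\}^{2N-2}<1$. Factoring $\rho^N-x^N$ shows that one step $y=x+\eta f_\lambda(x)$ satisfies
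\begin{equation}\label{eq:step}
\rho-y=(\rho-x)\Big(1-\eta\sum_{j=0}^{N-1}\rho^jx^{2N-2-j}\Big).
\end{equation}
The last factor lies in $(0,1)$ when $0<x\le\max\{\alpha,\rho\}$. Hence $d_\lambda(k)$ moves monotonically from $\alpha$ towards $\rho$, and $\rho-d_\lambda(k)$ keeps its sign. The next lemma says when it passes a given level.

\begin{lemma}\label{lem:clock}
Let $\alpha<b<\rho$.
\begin{enumerate}
\item[(a)] If $k\ge\tau_\lambda(b)+(N-1)\ln(b/\alpha)$, then $d_\lambda(k)\ge b$.
\item[(b)] If $k\le\tau_\lambda(b)$ and $b^N\le c_N\lambda$, then $d_\nu(k)\le b$ for every $\nu\in[0,\lambda]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\Phi(x)=\tau_\lambda(x)+(N-1)\ln(x/\alpha)$ is strictly increasing on $[\alpha,\rho)$ and vanishes at $\alpha$. Let $x<y$ be consecutive iterates, and put $t=(N-1)\ln(y/x)$. On $[x,y]$ we have $f_\lambda\le y^{N-1}(\lambda-x^N)=e^tf_\lambda(x)$. Since $y-x=\eta f_\lambda(x)$,
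\[
\Phi(y)-\Phi(x)\ge e^{-t}+t\ge1.
\]
Thus $\Phi(d_\lambda(k))\ge k\ge\Phi(b)$.

(b) The function $f_\lambda$ increases on $[\alpha,b]$, because $f_\lambda'(s)=(2N-1)s^{N-2}(c_N\lambda-s^N)$. Write $x_j=d_\nu(j)$, and suppose that $m\le k$ is the first index with $x_m>b$. The points $x_0<\dots<x_{m-1}$ cut $[\alpha,b]$ into $m$ pieces. The piece starting at $x_j$ has length at most $\eta f_\nu(x_j)\le\eta f_\lambda(x_j)$, and $f_\lambda\ge f_\lambda(x_j)$ on it. So each piece contributes at most $1$ to $\tau_\lambda(b)$, and the last contributes less than $1$ because $x_m>b$. This gives $\tau_\lambda(b)<m\le k$, a contradiction.
\end{proof}

Part (b) will give the upper endpoint. For the lower endpoint, let $T^*(\lambda)$ be the expression \eqref{eq:TId} with $\delta=\varepsilon\rho/(4N)$ and with $\lceil z\rceil$ replaced by $1+\ln z$. Since $1+\ln z\le z$,
\begin{equation}\label{eq:Tstar}
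T_0^*:=\max_{\ell\le L}T^*(\mu_\ell)\le\widetilde T_0.
\end{equation}

\begin{lemma}\label{lem:learned}
Let $\varepsilon\in(0,1)$ and $\alpha^N<c_N\lambda$. If $k\ge T^*(\lambda)$, then $(1-\frac\varepsilon4)\lambda\le d_\lambda(k)^N\le\lambda$.
\end{lemma}

\begin{proof}
Bernoulli's inequality gives $(\rho-\delta)^N\ge(1-\frac\varepsilon4)\lambda>\zeta^N$. So it suffices to show $\rho-d_\lambda(k)\le\delta$, and the last term of $T^*(\lambda)$ is positive. Let $k_0=\lceil\tau_\lambda(\zeta)+\ln z\rceil$. Then $k-k_0$ is at least that last term, and $d_\lambda(k_0)\ge\zeta$ by Lemma~\ref{lem:clock}(a). Applying \eqref{eq:step} from step $k_0$ onwards,
\[
0<\rho-d_\lambda(k)\le(\rho-\zeta)\big(1-\eta N\zeta^{2N-2}\big)^{k-k_0}\le\delta.\qedhere
\]
\end{proof}

\section{Spectral Dynamics under Matrix Perturbations}\label{sec:spectral}

A perturbation can create negative eigenvalues. If $\tl_n<0$, we require
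\begin{equation}\label{eq:neg}
\eta\,\alpha^{N-2}\big(\alpha^N+|\tl_n|\big)\le
\begin{cases}1,&N\text{ odd},\\2,&N\text{ even}.\end{cases}
\end{equation}
If $\tl_n\ge0$, we regard \eqref{eq:neg} as satisfied.

\begin{lemma}\label{lem:diag}
The matrix $W(k)$ is symmetric with eigenvalues $w_i=d_{\tl_i}(k)^N$. Under \eqref{eq:neg}, $0\le w_i\le\alpha^N$ whenever $\tl_i<0$.
\end{lemma}

\begin{proof}
Work in an orthonormal basis in which $\tW$ is diagonal. If all factors equal one diagonal matrix $D$, then for every $j$
\[
\nabla_{W_j}\mathcal L=(W_N\cdots W_{j+1})^\top(W_N\cdots W_1-\tW)(W_{j-1}\cdots W_1)^\top=D^{N-1}(D^N-\tW).
\]
By induction the factors stay equal and diagonal, with entries following \eqref{eq:scalar}.

If $\tl_i<0$, one step multiplies $x$ by $1-\eta x^{N-2}(x^N+|\tl_i|)$. For odd $N$ this number lies in $[0,1]$ when $x\in[0,\alpha]$. For even $N$ it lies in $[-1,1]$ when $x\in[-\alpha,\alpha]$. The iterates therefore stay in the respective interval.
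\end{proof}

\begin{remark}
Condition \eqref{eq:neg} follows from the original hypotheses \eqref{eq:wc-hyp} if $\|E\|\le\frac34\lambda_1$. Indeed, a negative $\tl_n$ then satisfies $|\tl_n|\le\frac34\lambda_1\le3\mu_1$, so the left side of \eqref{eq:neg} is at most $4\eta\mu_1^{2-2/N}<\frac4{3N-2}\le1$. It also holds for every $E$ if the step size in \eqref{eq:wc-hyp} is computed from $\|\tW\|$ in place of $\mu_1$, as in \cite[Theorem~4.4]{wc}. The left side is then at most $2\eta\|\tW\|^{2-2/N}<1$.
\end{remark}

\section{The Stability of Implicit Regularization}\label{sec:stability}

\begin{theorem}\label{thm:main}
Let $N\ge2$, $L\in[n]$, $\varepsilon\in(0,1)$, and $\varepsilon'\in(0,c_N]$. Suppose that $\alpha^N<\varepsilon'\mu_L$, that $\eta N\mu_1^{2-2/N}<1$, and that \eqref{eq:neg} holds. Let $L'=\max\{\ell\in[n]:\varepsilon'\mu_\ell>\alpha^N\}$ and
\[
R=(L'-L)\frac{\varepsilon'\mu_{L+1}}{\mu_1}+(n-L')\frac{\alpha^N}{\varepsilon'\mu_1}.
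\]
Then for every integer $k\in[T_0^*,\widetilde T_1]$, and in particular for every integer $k\in[\widetilde T_0,\widetilde T_1]$, the iterates \eqref{eq:gd} satisfy
\begin{equation}\label{eq:main}
|r(\hW_L)-r(W(k))|\le\frac{2(L-1)\|E\|}{\lambda_1}+\frac\varepsilon3\,\tr+\frac43R.
\end{equation}
If moreover \eqref{eq:choice} holds, the right side is at most $2(L-1)\|E\|/\lambda_1+\varepsilon\tr$.
\end{theorem}

\begin{proof}
Since $\alpha^N<\mu_1$, the step-size assumption of Section~\ref{sec:scalar} holds for all $\lambda\in[0,\mu_1]$. Put $\theta=1-\varepsilon/4$. The eigenvalues of $W(k)$ satisfy
\begin{align*}
\theta\mu_i&\le w_i\le\mu_i&&(i\le L),\\
0&\le w_i\le\varepsilon'\mu_{L+1}&&(L<i\le L'),\\
0&\le w_i\le\max\{\alpha^N,\mu_i\}\le\alpha^N/\varepsilon'&&(i>L').
\end{align*}
The first line is Lemma~\ref{lem:learned}. The second is Lemma~\ref{lem:clock}(b) with $\lambda=\mu_{L+1}$, $\nu=\mu_i$, and $b^N=\varepsilon'\mu_{L+1}$; here $b>\alpha$ whenever $L'>L$. The third follows from the monotonicity after \eqref{eq:step} if $\tl_i\ge0$, and from Lemma~\ref{lem:diag} otherwise.

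All these upper bounds are at most $\mu_1$. Hence $\theta\mu_1\le\|W(k)\|\le\mu_1$, while summing gives $\theta\tr\mu_1\le\|W(k)\|_*\le(\tr+R)\mu_1$. Therefore
\[
\theta\tr\le r(W(k))\le(\tr+R)/\theta.
\]
As $1/\theta\le1+\varepsilon/3\le4/3$, we obtain $|r(W(k))-\tr|\le\frac\varepsilon3\tr+\frac43R$. Next, by \eqref{eq:weyl} and $0\le\mu_i\le\mu_1$,
\[
|r(\hW_L)-\tr|=\frac1{\lambda_1}\Big|\sum_{i=2}^L\Big((\lambda_i-\mu_i)+\frac{\mu_i}{\mu_1}(\mu_1-\lambda_1)\Big)\Big|\le\frac{2(L-1)\|E\|}{\lambda_1}.
\]
Adding the two estimates proves \eqref{eq:main}. Under \eqref{eq:choice}, both fractions in $R$ are at most $\frac{\varepsilon\tr}{2(n-L)}$. Thus $R\le\varepsilon\tr/2$, which gives the last claim.
\end{proof}

The hypotheses \eqref{eq:wc-hyp} imply $\eta N\mu_1^{2-2/N}<1$, and each term of \eqref{eq:main} is at most the corresponding term of \eqref{eq:wc}. So Theorem~\ref{thm:main} gives both assertions of \cite[Theorem~5.1]{wc} under \eqref{eq:neg}. If gradient descent is run on $\tW^+$, the matrix to which \cite{wc} applies the noiseless theorem, no negative eigenvalue occurs and the same proof works without \eqref{eq:neg}.

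\begin{remark}
The authors of \cite{cgmr} suggest, after their Theorem~1.1, that the additive term written here as $\lceil z\rceil$ is an artifact of their proof. Reducing it to $1+\ln z$ has a qualitative effect. Fix $\mu_L>\mu_{L+1}>0$ and all other parameters, and let $\alpha\to0$. Then $\tau_\lambda(b)\sim h/(\eta\lambda)$, where $h=\ln(1/\alpha)$ for $N=2$ and $h=\alpha^{2-N}/(N-2)$ for $N\ge3$. Since $z$ has order $\alpha^{1-N}$, the interval $[\widetilde T_0,\widetilde T_1]$ is eventually empty. In contrast, $\widetilde T_1-T_0^*\to\infty$ for all $N\ge3$, and also for $N=2$ if $\eta<\mu_{L+1}^{-1}-\mu_L^{-1}$.
\end{remark}

\section{A Numerical Illustration}\label{sec:example}

The following example, which can be checked by hand, shows that \eqref{eq:wc-hyp} alone does not imply \eqref{eq:wc}. Take $N=2$, $n=40$, $L=1$, $\alpha=10^{-2}$, $\eta=\frac15$, $\varepsilon=\frac12$, $\varepsilon'=\frac14$, and
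\[
\hW=\diag(1,10\alpha^2,0,\dots,0),\qquad E=\diag(0,0,-15,\dots,-15).
\]
Then \eqref{eq:wc-hyp} holds and $L'=2$. The endpoints are
\[
\widetilde T_0=\frac52\ln\frac{9999}2+58+\frac{\ln\big(16(1-3^{-1/2})\big)}{\ln(15/13)}<93,\qquad
\widetilde T_1=2500\ln3,
\]
so $k=100$ is admissible. The right side of \eqref{eq:wc} is $30+0.5+0.0015+0.0304<31$.

The last $38$ diagonal entries of each factor follow $x\mapsto-(2+x^2/5)x$. Hence $W(100)$ has $38$ equal eigenvalues of size at least $4^{100}\alpha^2>1$, and its other two lie in $[0,1]$. Thus $r(W(100))\ge38$, while $r(\hW_1)=1$. The left side of \eqref{eq:wc} is at least $37$.

The same failure occurs with $15$ replaced by any $M\in(10,15]$ once $\alpha$ is small enough. Indeed, $\widetilde T_0=O(1/\alpha)$ and $\widetilde T_1=\ln3/(4\alpha^2)$, while the last entries have modulus at least $(M/5-1)^k\alpha$ and so exceed $1$ after $O(\ln(1/\alpha))$ steps. For $N=2$, the constant $2$ in \eqref{eq:neg} therefore cannot be increased.

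\section{Conclusion}\label{sec:conclusion}

The stability theorem follows from three facts about one step of the scalar recursion. A step contracts the distance to the limit without overshooting, it raises $\Phi$ by at least $1$, and it raises $\tau_\lambda$ by at most $1$ while $f_\lambda$ increases. These facts bound every eigenvalue of $W(k)$ on the low-rank interval, and Weyl's inequality transfers the bound to the noiseless target.

The argument uses the identity initialization to decouple the eigenvalues. It would be interesting to find a similar potential for initializations that do not commute with the target.

\end{document}
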